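\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\par\textit{Remark: }}{\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbm}{\mathbb{F}_{2^m}}
\newcommand{\kk}{\Bbbk}
\newcommand{\TranE}{\hat{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Aligning Worst-Case Bit Errors in Networks with MDS Impulse Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Jaggi bounded the rate of end-to-end codes on a linearly coded network with $E$ edges and min-cut $C$, in which an adversary flips a fraction $p$ of all transmitted bits. They assume that the impulse response matrix is MDS over $\Fbm$, and most of their bounds rest on the estimate $\frac EC H(p)$ for the volume exponent of a ball in their \emph{transform metric}. We determine how far this estimate holds. As $E\to\infty$ with $C/E\to\rho\in(0,1)$ and $p<1/2$ fixed, it is asymptotically exact for all MDS matrices, fields and bases if and only if $2\sqrt{p(1-p)}\le\rho$. Necessity comes from a construction of generalized Reed--Solomon matrices. Sufficiency uses a recent theorem comparing errors with erasures. For $\tau=pE/C\le1/2$ and $C\ge\log(1/\tau)$, the smallest possible exponent is $\tau\log(1/\tau)+\tau\log\min\{E/C,1/\tau\}$, up to $O(\tau)$.

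For one sink, with designed coding coefficients and a designed basis of a large field, we obtain MDS network codes supporting rate at least $1-4H(\tau)$ for $\tau\le1/4$, however many edges there are. We also obtain positive rate up to $p=C/(15E)$. Hence, under the MDS assumption, the \emph{Gilbert--Varshamov-type} noise threshold can be exceeded by a factor of order $\log(E/C)$, and the \emph{Plotkin-type} threshold can be improved by at most a constant factor. As a by-product, at every rate in $(0,1)$ there are generalized Reed--Solomon codes over large fields whose binary images, in a suitable basis, do not achieve the capacity of the binary symmetric channel.
\end{abstract}

\section{Introduction}
The nodes of a network combine packets linearly over a field $\Fbm$, while an adversary flips individual bits on the edges. All error correction is left to the source and the sink. How much rate must they give up?

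Wang and Jaggi~\cite{WJ} studied this question for a network with $E$ edges and min-cut $C$, when at most a fraction $p$ of all bits is flipped. Their arguments use one property of the coding coefficients: any $C$ columns of the $C\times E$ impulse response matrix are linearly independent. We call this the \emph{MDS assumption}. Under it they achieve the Gilbert--Varshamov-type (GV-type) rate $1-\frac ECH(2p)$. They state the Hamming-type upper bound $1-\frac ECH(p)$ for $p<C/(2Em)$. For $E\ge2C$, their Plotkin-type bound rules out positive rate when $p>\frac CE(1-\frac CE)$.

Two gaps remain. Firstly, the range of the Hamming-type bound shrinks to nothing as the field grows, although large fields are what make the MDS assumption easy to meet. Secondly, the GV-type rate vanishes at a noise level of order $C/(E\log(E/C))$, which is below the Plotkin-type threshold by an unbounded factor.

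Both gaps depend on whether different noise patterns usually look different at the sink. If they do, the Hamming-type bound extends to higher noise levels, and the GV-type threshold has the right order. The MDS assumption seems to favour this outcome, because no nonzero noise pattern on at most $C$ edges is invisible.

We show that, in large networks, the assumption forces this behaviour exactly up to $2\sqrt{p(1-p)}=C/E$, that is, up to about $p=\frac14(C/E)^2$. Beyond this point, Reed--Solomon matrices can merge exponentially many noise patterns. We determine the largest possible amount of merging to first order. It is enough to remove the factor $\log(E/C)$, so it is the Plotkin-type threshold that has the right order for the best MDS network code.

Our main tool is \emph{alignment modulo a small subspace}. We regard field elements as polynomials, take evaluation points of low degree, and represent symbols in an interpolation basis. The effects of bit-flips on different edges then satisfy many short linear relations modulo one fixed subspace. That subspace is large enough for the matrix to be MDS, and small enough for the sink to discard.

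The constructions are for one sink. They use designed coefficients and fields whose degree $m$ is polynomial in $E$. Their purpose is to settle what follows from the MDS assumption. We do not claim that uniformly random coefficients behave in this way, or that the codes can be decoded efficiently.

\subsection{Previous Work on Bit Errors and Binary Images}
Network error correction for corrupted packets goes back to Yeung and Cai~\cite{YC}. In 2011, Wang, Jaggi and Li~\cite{WJL} introduced the bit-flip model, with Hamming-type and GV-type bounds. In 2015, Wang and Jaggi~\cite{WJ} added Plotkin-type, Elias--Bassalygo-type and Zyablov-type bounds. Our references to~\cite{WJ} are to its 2015 arXiv version. Network codes based on Reed--Solomon matrices were used by Yao, Jaggi and Chen~\cite{YJC} to locate faulty edges.

The noise patterns that the sink cannot see form the binary image of an MDS code. Retter~\cite{Ret} computed the average binary weight distribution of generalized Reed--Solomon codes. Pollara and Arnold~\cite{PA} compared several symbol-to-bit maps for short Reed--Solomon codes. Our question concerns the extreme code and basis.

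Samorodnitsky~\cite{Sam} and H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS} showed that binary linear codes that correct random erasures also correct random errors. In 2026, the preprint~\cite{Bha} showed that achieving erasure capacity at rate $1-\rho$ suffices for correcting bit-flips whenever $2\sqrt{p(1-p)}<\rho$, and that this threshold is sharp among binary linear codes. Our converses apply these results through a standard submodularity argument. Our main contribution is the constructions. In particular, the threshold of~\cite{Bha} is already attained by binary images of generalized Reed--Solomon codes, with one basis for all coordinates.

Several ingredients of the constructions are known. Polynomials are treated as elements of an extension field by Parvaresh and Vardy~\cite{PV}. Low-degree polynomials with values in a subfield are used by Guruswami and Rudra~\cite{GR} to limit list recovery. The multivariate interpolation basis is that of Chung and Yao~\cite{CY}. Attaching one local constraint to each small set of nodes, under a global outer code, is also the layout of layered regenerating codes~\cite{Tian}.

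\section{Model}\label{sec:model}
\subsection{Network model}
The network is a directed acyclic multigraph with $E$ edges. The source has $C$ outgoing edges and no incoming ones. The sink has $C$ incoming edges and no outgoing ones. Each edge carries $n$ symbols of $\Fbm$. Logarithms are to base $2$, $H$ is the binary entropy function, and $\Ent$ denotes the Shannon entropy of a random variable. Throughout,
\[
K=\frac EC,\qquad \tau=Kp,\qquad z(p)=2\sqrt{p(1-p)} .
\]
Thus $\tau$ measures the adversary's budget against the number of bits that the source sends.

\subsection{Code model}
\noindent{\bf Channel:} Symbols are written as bits using an $\F_2$-basis $\calA$ of $\Fbm$, the same on every edge. Internal nodes form $\Fbm$-linear combinations. As in~\cite{WJ}, when the source sends $X\in\Fbm^{C\times n}$, the sink receives
\begin{equation}\label{eq:channel}
Y=TX+\TranE Z .
\end{equation}
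The noise matrix $Z\in\Fbm^{E\times n}$ satisfies $\wt(Z)\le pEmn$, where $\wt$ counts nonzero bits. The impulse response matrix $\TranE$ has one column $t_e\in\Fbm^C$ for each edge $e$, and $T$ consists of the columns of the source's edges.

\noindent{\bf MDS systems:} An \emph{MDS system} is a triple $(m,\calA,\TranE)$ in which any $C$ columns of $\TranE$ are independent over $\Fbm$. It is a \emph{Reed--Solomon system} if
\[
t_e=v_e\,(1,\alpha_e,\dots,\alpha_e^{C-1})^{\mathsf T}
\]
with distinct $\alpha_e$ and nonzero $v_e$. The kernel of $\TranE$ is then a generalized Reed--Solomon code of length $E$ and dimension $E-C$.

\noindent{\bf Performance of code:} The system is known to the source and the sink. A codebook of size $2^{RCmn}$ has rate $R$. It is \emph{good} if $Y$ determines the codeword for every admissible $Z$. We write $R(p)$ for the supremum of the rates at which good codebooks exist for all large $n$.

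The following lemma lets us work with matrices and forget the topology.

\begin{lemma}\label{lem:realize}
Suppose that a network has some linear code satisfying the MDS assumption. Then every $C\times E$ MDS matrix, over any field, is an impulse response matrix of that network, up to left multiplication by an invertible matrix.
\end{lemma}
\begin{proof}
If $e$ enters an internal node, then $t_e$ is a combination of the columns of the edges leaving that node. The MDS assumption therefore forces the node to have at least $C$ outgoing edges.

Now take any MDS matrix, and multiply it on the left so that the columns of the sink's edges form the identity. At each internal node with an incoming edge, the outgoing columns span the whole space. Express each incoming column in terms of them, and use these coefficients for coding. Induction backwards from the sink shows that the impulse responses are the given columns.
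\end{proof}
Left multiplication by an invertible matrix only relabels the outputs of~\eqref{eq:channel}, so it changes none of the quantities studied below.

\section{Motivating Example}\label{sec:example}
Consider a chain of $K$ hops, each consisting of $C$ parallel edges.

\noindent{\it Benchmark 1:} If the nodes only forward, the flips on the different hops add up. The result is an ordinary binary channel with error fraction $\tau$, so rate $1-H(2\tau)$ is achievable for $\tau\le1/4$. For $C,K\ge2$ the matrix $\TranE=[I\;\cdots\;I]$ violates the MDS assumption.

For $C=m=1$ it does satisfy the assumption, and this shows that the Hamming-type bound of~\cite{WJ} needs an error term even in its stated range. At $p=1/(8E)$ the rate $1-H(1/4)$ is achievable, whereas $1-EH(p)$ is negative for large $E$. The proof in~\cite{WJ} bounds the weight of every column of the difference of two noise matrices from below, but that bound holds only for the nonzero columns. Theorem~\ref{thm:hamming} below supplies an error term.

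\noindent{\it Benchmark 2:} For an arbitrary MDS matrix, the GV-type codes of~\cite{WJ} have rate at least $1-KH(2\tau/K)$. The redundancy in this guarantee exceeds $2\tau\log K$ when $\tau\le1/2$, so for fixed $\tau$ it says nothing about long chains.

\noindent{\it Our schemes:} We make an MDS matrix imitate Benchmark~1. The simplest instance is as follows. Let $\Fbm=\kk(\theta)$ have degree $|\kk|$ over a subfield $\kk$, and put $v_e=1$ and $\alpha_e=\beta_e\theta+\beta_e^2$ for distinct $\beta_e\in\kk$. The elements $1/(\theta+P)$, $P\in\kk$, form a basis over $\kk$. Add the basis element $b=1/(\theta+\beta_e+\beta_{e'})$ on two edges $e$ and $e'$. Row $j$ of the output, for $0\le j<C$, changes by $b(\alpha_e^j+\alpha_{e'}^j)$. This is a polynomial in $\theta$ of degree less than $j$. Hence all $\binom E2$ such double errors land in one space of dimension at most $\binom C2$ over $\kk$. Modulo that space, the two errors of each pair have the same effect. Section~\ref{sec:achieve} develops this observation in two directions.

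\section{Transform Metric}\label{sec:metric}
Flipping the bit $b\in\calA$ of a symbol on edge $e$ adds $bt_e$ to one column of $Y$. We call the $Em$ vectors $bt_e$, indexed by the pairs $(e,b)$, the \emph{generators}. They are the columns of $\TranE$ viewed as a binary matrix. The transform distance of~\cite{WJ} is the least number of generator additions that turn one matrix into another. Its ball of radius $t$ about zero is
\[
\calB_n(t)=\{\TranE Z:\wt(Z)\le t\}.
\]
\begin{definition}
The \emph{volume exponent} of a system is
\[
V(p)=\lim_{n\to\infty}\frac{\log|\calB_n(pEmn)|}{Cmn}.
\]
\end{definition}
The limit exists by Fekete's lemma, because $\calB_n(t)\times\calB_{n'}(t')\subseteq\calB_{n+n'}(t+t')$. The next lemma records the packing arguments of~\cite{WJ} in terms of $V$. Put $J(p)=(1-\sqrt{1-4p})/2$, so that $J(p)\ge p$.

\begin{lemma}\label{lem:rates}
We have $1-V(2p)\le R(p)\le1-V(p)$. If $p\le1/4$ and $p'<J(p)$, then also $R(p)\le1-V(p')$.
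\end{lemma}
\begin{proof}
Two codewords can be confused only if $T(X-X')\in\calB_n(2pEmn)$, so greedy selection gives the lower bound. The balls of radius $pEmn$ about the points $TX$ of a good codebook are disjoint, which gives the upper bound.

For the last claim, take a good codebook of size $M$. Some translate of $\calB_n(p'Emn)$ contains at least $M|\calB_n(p'Emn)|2^{-Cmn}$ of the points $TX$. Represent each by a noise matrix of weight at most $p'Emn$. These matrices have pairwise Hamming distance greater than $2\lfloor pEmn\rfloor$. Since $p'(1-p')<p$, the classical Johnson bound limits their number to a constant as $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $0<p\le1/2$, and let $\xi\in\Fbm^E$ have independent Bernoulli$(p)$ bits. Then
\[
KH(p)-\frac{\Ent(\xi\mid\TranE\xi)}{Cm}\le V(p)\le KH(p).
\]
\end{lemma}
\begin{proof}
The upper bound counts noise matrices. For the lower bound, fix $p'<p$ and let the columns of $Z$ be independent copies of a Bernoulli$(p')$ vector $\xi'$. Then $\TranE Z\in\calB_n(pEmn)$ with probability tending to $1$. The asymptotic equipartition property gives $V(p)\ge\Ent(\TranE\xi')/(Cm)$. Let $p'\to p$ and use $\Ent(\TranE\xi)=EmH(p)-\Ent(\xi\mid\TranE\xi)$.
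\end{proof}

\section{Main Results}\label{sec:results}
The first theorem gives converses that do not depend on the field size.

\begin{theorem}[Hamming-Type and Elias--Bassalygo-Type Bounds]\label{thm:hamming}
Put
\[
\varepsilon(p)=\frac1C\left(\frac{8E\sqrt p}{C+1}\right)^{C+1}.
\]
Every MDS system satisfies $V(p)\ge KH(p)-\varepsilon(p)$ for $0<p\le1/2$. Consequently, if $p\le1/4$ and $0<p'\le J(p)$, then
\[
R(p)\le1-KH(p')+\varepsilon(p').
\]
\end{theorem}
For $p\le(C/(16E))^2$ we have $\varepsilon(p)<2^{-C}$. The next theorem locates the end of the range exactly.

\begin{theorem}[Exact Range of the Volume Formula]\label{thm:range}
Fix $\rho\in(0,1)$ and $p\in(0,1/2)$, and let $E\to\infty$ with $C/E\to\rho$.
\begin{enumerate}
\item If $z(p)\le\rho$, then $V(p)\to H(p)/\rho$ for every sequence of MDS systems. Hence $\limsup R(p)\le1-H(p)/\rho$.
\item If $z(p)>\rho$, then some sequence of Reed--Solomon systems has $\limsup V(p)<H(p)/\rho$. In this sequence $m$ is bounded by a polynomial in $E$ that depends on $p$ and $\rho$.
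\end{enumerate}
\end{theorem}

\begin{theorem}[Smallest Volume]\label{thm:smallest}
Let $1\le C\le E$ and $0<\tau\le1/2$, and put
\[
\Lambda=\tau\log\frac1\tau+\tau\log\min\Big\{K,\frac1\tau\Big\}.
\]
Every MDS system satisfies
\[
V(p)\ge\Lambda-8\tau-\frac{2}{C+1}\,\tau\log\frac1\tau ,
\]
and some Reed--Solomon system satisfies $V(p)\le\Lambda+3\tau$.
\end{theorem}

\begin{theorem}[Rates Independent of the Number of Edges]\label{thm:rates}
Let $1\le C\le E$.
\begin{enumerate}
\item For each $0<\tau\le1/4$, some Reed--Solomon system has
\[
R(p)\ge1-4\tau\log\frac1\tau-\tau\ge1-4H(\tau).
\]
The middle expression exceeds $1-KH(p)$ whenever $p>K^{-4/3}$.
\item Some Reed--Solomon system has $R(p)\ge0.02$ for all $p\le C/(15E)$.
\item Every MDS system has $R(p)\le1-H(\tau)$ for $p\le C/(4E)$, and $R(p)=0$ for $p\ge C/(4E)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For small $\tau$, forwarding has volume exponent about $\tau\log(1/\tau)$, and the formula $KH(p)$ is about $\tau\log(K/\tau)$. By Theorem~\ref{thm:smallest}, when $C$ is large and $K\ge1/\tau$, the best MDS system has exponent about $2\tau\log(1/\tau)$. The MDS assumption thus costs a factor of two, however large $K$ is.
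\end{remark}

The constructions also have a consequence that does not mention networks.

\begin{corollary}[Binary Images of MDS Codes]\label{cor:bsc}
Fix $\rho\in(0,1)$ and $p\in(0,1/2)$. Consider linear MDS codes over $\Fbm$ of length $E\to\infty$ and rate tending to $1-\rho$, with $\log m=o(E)$. Send their binary images over the binary symmetric channel with crossover probability $p$.
\begin{enumerate}
\item If $z(p)<\rho$, the maximum-likelihood block error probability tends to zero for all such codes and all bases.
\item If $z(p)>\rho$, it stays bounded away from zero for some generalized Reed--Solomon codes and some bases.
\end{enumerate}
\end{corollary}
Since $H(p)<z(p)$ on $(0,1/2)$, Part~2 includes noise levels strictly below the Shannon limit at every rate. For small $\rho$ the threshold is about $\rho^2/4$, whereas the Shannon limit is about $\rho/\log(1/\rho)$.

\section{Converse}\label{sec:converse}
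Section~\ref{sec:hamming} proves Theorem~\ref{thm:hamming} by comparing bit-flips with erasures. Section~\ref{sec:below} sharpens the comparison for large networks. Section~\ref{sec:lower} treats higher noise levels by confining the adversary to a subset of the edges.

Let $\calN\subseteq\F_2^{Em}$ be the kernel of $\TranE$, written in bits. For a set $S$ of bit positions, let $\nu(S)$ be the dimension of the subcode of $\calN$ supported on $S$. Equivalently, $\nu(S)$ is $|S|$ minus the binary rank of the generators indexed by $S$. We write $S\sim\lambda$ when $S$ contains each position independently with probability $\lambda$.

\subsection{Hamming-Type and Elias--Bassalygo-Type Bounds}\label{sec:hamming}
\begin{lemma}\label{lem:erasure}
Let $W$ be binomial with parameters $E$ and $\lambda$. Every MDS system satisfies
\[
\Ex_{S\sim\lambda}\,\nu(S)\le m\,\Ex\,(W-C)_+ .
\]
\end{lemma}
\begin{proof}
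Number the bits of one edge $1,\dots,m$, and fix a set $A$ of bits on the other edges. Rank is submodular, so $\nu$ is supermodular. For $S'\subseteq[m]$, adding its elements in increasing order gives
\[
\nu(A\cup S')-\nu(A)\le\sum_{i\in S'}\big(\nu(A\cup[i])-\nu(A\cup[i-1])\big).
\]
For $S'\sim\lambda$, the right side has expectation $\lambda\big(\nu(A\cup[m])-\nu(A)\big)$. Hence $\Ex\,\nu$ does not decrease if we instead include the whole edge with probability $\lambda$, and none of it otherwise. Make this replacement for each edge in turn. By the MDS assumption, a union of $W$ whole edges has $\nu=m(W-C)_+$.
\end{proof}

\begin{lemma}[{Samorodnitsky~\cite[Proposition~1.3]{Sam}}]\label{lem:sam}
For the function $\nu$ of any binary matrix, and any $0\le z\le1$,
\[
\log\Ex_{S\sim z}\,2^{\nu(S)}\le\Ex_{S\sim\log(1+z)}\,\nu(S).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
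Let $P$ be the distribution of $\xi$ in Lemma~\ref{lem:entropy}, and put $z=z(p)$. On each coset $Q$ of $\calN$, bound the Shannon entropy of $\xi$ by its R\'enyi entropy of order $1/2$. Averaging with Jensen's inequality gives
\[
\Ent(\xi\mid\TranE\xi)\le\log\sum_Q\Big(\sum_{u\in Q}\sqrt{P(u)}\Big)^2
=\log\sum_{c\in\calN}\sum_u\sqrt{P(u)P(u+c)}
=\log\sum_{c\in\calN}z^{\wt(c)} .
\]
The last sum equals $\Ex_{S\sim z}2^{\nu(S)}$. By Lemmas~\ref{lem:sam} and~\ref{lem:erasure}, with $\lambda=\log(1+z)$,
\begin{equation}\label{eq:equiv}
\Ent(\xi\mid\TranE\xi)\le m\,\Ex\,(W-C)_+ .
\end{equation}
Now $(W-C)_+\le\binom W{C+1}$ and $\lambda\le2\sqrt p/\ln2$. Since $2e/\ln2<8$,
\[
\Ex\,(W-C)_+\le\binom E{C+1}\lambda^{C+1}\le\Big(\frac{eE\lambda}{C+1}\Big)^{C+1}\le C\,\varepsilon(p).
\]
Lemma~\ref{lem:entropy} gives the volume bound. Lemma~\ref{lem:rates} gives the rate bound for $p'<J(p)$, and continuity extends it to $p'=J(p)$.
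\end{proof}

\subsection{The Volume Formula Below the Threshold}\label{sec:below}
Inequality~\eqref{eq:equiv} already proves Part~1 of Theorem~\ref{thm:range} when $z(p)<2^\rho-1$. To reach $\rho$ we use the following result. It is needed only for Part~1 of Theorem~\ref{thm:range} and Part~1 of Corollary~\ref{cor:bsc}.

\begin{lemma}[\cite{Bha}]\label{lem:bha}
Consider binary linear codes with rates tending to $1-\rho\in(0,1)$. Suppose that their block error probability on the erasure channel tends to zero for every erasure probability below $\rho$. Then their block error probability on the binary symmetric channel tends to zero whenever $z(p)<\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:range}, Part 1]
Suppose first that $z(p)<\rho$. For $S\sim C/E$, the variable $W$ of Lemma~\ref{lem:erasure} has mean $C$ and variance at most $E$. Hence $\Ex\,\nu(S)\le m\sqrt E$. With $a=\lceil mE^{3/4}\rceil$, Markov's inequality gives $\Pr(\nu(S)>a)\le E^{-1/4}$.

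Impose $2a$ uniformly random parity checks on $\calN$. When $\nu(S)\le a$, a nonzero word supported on $S$ survives with probability at most $2^{-a}$. So some choice of checks gives a subcode $\calN'$ that fails at erasure probability $C/E$ with probability at most $E^{-1/4}+2^{-a}$. The same bound holds at all smaller erasure probabilities. As $a=o(Em)$, the rate of $\calN'$ tends to $1-\rho$.

By Lemma~\ref{lem:bha}, the syndrome of $\xi$ with respect to $\calN'$ determines $\xi$ with probability tending to $1$. By Fano's inequality, the conditional entropy of $\xi$ given that syndrome is $o(Em)$. The syndrome consists of $\TranE\xi$ and $2a$ further bits, so $\Ent(\xi\mid\TranE\xi)=o(Em)$. Lemma~\ref{lem:entropy} now gives $V(p)\to H(p)/\rho$.

If $z(p)=\rho$, apply this to each $p'<p$ and use $V(p')\le V(p)\le KH(p)$. The rate bound follows from Lemma~\ref{lem:rates}.
\end{proof}

\subsection{Higher Noise Levels}\label{sec:lower}
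\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smallest}]
Put
\[
x=\frac C{64}\,\tau^{-(C-1)/(C+1)},\qquad E'=\max\big\{C,\min\{E,\lfloor x\rfloor\}\big\}.
\]
Confine the noise to $E'$ edges. Their columns form an MDS matrix, and the noise level on them is $p'=\tau C/E'\le1/2$. We claim that
\begin{equation}\label{eq:sub}
V(p)\ge\frac{E'}CH(p')-\tau .
\end{equation}
If $E'=C$, the submatrix is invertible, and~\eqref{eq:sub} follows from Lemma~\ref{lem:entropy}. Otherwise $E'\le x$, so
\[
\frac{8E'\sqrt{p'}}{C+1}\le8\sqrt{\tau E'/C}\le\tau^{1/(C+1)},
\]
and~\eqref{eq:sub} follows from Theorem~\ref{thm:hamming} applied to the submatrix.

In both cases $E'\ge\min\{E,x/2\}$, and therefore
\[
\frac{E'}C\ge\frac1{128}\,\tau^{2/(C+1)}\min\Big\{K,\frac1\tau\Big\}.
\]
Substitute this into $\frac{E'}CH(p')\ge\tau\log\frac1{p'}=\tau\log\frac1\tau+\tau\log\frac{E'}C$ and apply~\eqref{eq:sub}.
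\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, Part 3]
If the noise is confined to the source's edges, the sink receives $T(X+Z)$. A good codebook is therefore a binary code of length $Cmn$ that corrects $\lfloor\tau Cmn\rfloor$ errors. The classical Hamming and Plotkin bounds give the two claims.
\end{proof}

\section{Achievability}\label{sec:achieve}
Section~\ref{sec:single} makes many generators coincide modulo a small subspace, and completes the proofs of Theorems~\ref{thm:smallest} and~\ref{thm:rates}. Section~\ref{sec:groups} makes disjoint groups of generators sum into a much smaller subspace, which gives the exact threshold. Section~\ref{sec:images} deduces Corollary~\ref{cor:bsc}.

\subsection{Aligning Single Bit-Flips}\label{sec:single}
\begin{lemma}\label{lem:single}
Let $1\le C\le E$, and let $r\ge2$ be a power of two. There are a Reed--Solomon system with $m\le rE\log(rE)$ and an $\F_2$-subspace $U\subseteq\Fbm^C$ such that
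\[
\dim U\le\frac{C-1}{2r}\,Cm
\]
and the $Em$ generators take at most $rm$ values modulo $U$.
\end{lemma}
\begin{proof}
{\it Field and basis:} Let $N=r^k$, where $k\ge1$ is least with $N\ge E$. Let $\Fbm=\F_N(\theta)$ have degree $N$ over $\F_N$. Then $m=N\log N$ and $N\le rE$. Put
\[
\Pi(x)=x^N-x,\qquad \ell_P(x)=\frac{\Pi(x)}{x-P}\quad(P\in\F_N).
\]
The polynomial $\ell_P$ has degree $N-1$, and $P$ is the only point of $\F_N$ at which it is nonzero. So the elements $\ell_P(\theta)$ form a basis of $\Fbm$ over $\F_N$. Let $\calA$ consist of the products $\kappa\,\ell_P(\theta)$, where $\kappa$ runs over a fixed $\F_2$-basis of $\F_N$.

{\it Matrix:} Choose distinct $\beta_e\in\F_N$, and put
\[
g_e(x)=\sum_{i=0}^{k-1}(\beta_ex)^{r^i},\qquad \alpha_e=g_e(\theta),\qquad v_e=1 .
\]
The $g_e$ are distinct polynomials of degree at most $N/r<N$, so the $\alpha_e$ are distinct. For $P\in\F_N$, the value $g_e(P)$ is the trace of $\beta_eP$ to $\F_r$. In particular $g_e(P)\in\F_r$.

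{\it Alignment:} For $0\le j<C$, let
\[
U_j=\{\Pi(\theta)f(\theta):f\in\F_N[x],\ \deg f<jN/r\},
\]
with $U_0=\{0\}$, and let $U=U_0\times\dots\times U_{C-1}$. This is an $\F_N$-space of dimension at most $\frac Nr\binom C2$, so its binary dimension is at most $\frac mr\binom C2$. The polynomial identity
\[
\ell_P(x)g_e(x)^j=\ell_P(x)g_e(P)^j+\Pi(x)\,\frac{g_e(x)^j-g_e(P)^j}{x-P}
\]
shows that, for $b=\kappa\,\ell_P(\theta)$ and $y=g_e(P)$,
\[
b\,t_e\equiv b\,(1,y,\dots,y^{C-1})^{\mathsf T}\pmod U .
\]
There are $m$ choices of $b$ and $r$ choices of $y$.
\end{proof}

Modulo $U^n$, every element of $\calB_n(t)$ is the sum of a subset of size at most $t$ of a fixed list of $rmn$ matrices. We use the estimate $\sum_{i\le t}\binom Mi\le(eM/t)^t$, valid for $0<t\le M$. With $t=\tau Cmn$ it gives
\begin{equation}\label{eq:aligned}
V(p)\le\frac{C}{2r}+\tau\log\frac{er}{\tau C}\qquad\text{whenever }0<\tau C\le r .
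\end{equation}
The right side does not involve $E$. For $\tau\le1/2$, choose the power of two with $C/(2\tau)<r\le C/\tau$. Then $r>C$, and
\begin{equation}\label{eq:tuned}
V(p)\le2\tau\log\frac1\tau+(1+\log e)\,\tau .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smallest}]
If $K>1/\tau$, use~\eqref{eq:tuned}. If $K\le1/\tau$, any Reed--Solomon system will do, since $V(p)\le KH(p)\le\tau\log(eK/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, Parts 1 and 2]
For Part~1, apply~\eqref{eq:tuned} at noise level $2p$. It gives a system with
\[
V(2p)\le4\tau\log\frac1\tau+(2\log e-2)\tau\le4\tau\log\frac1\tau+\tau ,
\]
and Lemma~\ref{lem:rates} gives the stated rate. For the two comparisons, note that $H(x)\ge x\log(1/x)+x$ on $(0,1/2]$. Taking $x=\tau$ gives the bound $1-4H(\tau)$. Taking $x=p$ gives $KH(p)\ge\tau\log(K/\tau)+\tau$. This exceeds $4\tau\log(1/\tau)+\tau$ when $K\tau^3>1$, that is, when $p>K^{-4/3}$.

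For Part~2, choose the power of two $r=cC$ with $2\le c<4$. At $\tau=1/15$, inequality~\eqref{eq:aligned} gives
\[
V(2p)\le\frac1{2c}+\frac2{15}\log\frac{15ec}2 .
\]
The right side is convex in $\log c$. It is below $0.97$ at $c=2$ and below $0.98$ at $c=4$. Hence $R(p)\ge0.02$, and the same holds at all smaller noise levels.
\end{proof}

\subsection{Aligning Groups of Bit-Flips}\label{sec:groups}
Suppose that $w$ generators, on $w$ different edges, sum to zero modulo $U$. A set of $C$ edges contains about a fraction $\rho^w$ of all $w$-sets of edges, and the MDS assumption forces $U$ to accommodate that many independent sums. Random noise, on the other hand, flips half of the bits of a group with probability roughly $z(p)^w$, and the group is then ambiguous modulo $U$. To reach the threshold $z(p)=\rho$, we need $U$ to be almost as small as the MDS assumption allows. Divided differences achieve this.

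\begin{lemma}\label{lem:groups}
Fix $w\ge2$, and put $d=w-1$ and $L=w^2$. Let $E\ge L$ and $1\le C\le E$. There are an integer $s=O_w(\log E)$, a Reed--Solomon system with $m=sL(2E)^d$, and an $\F_2$-subspace $U\subseteq\Fbm^C$ with the following properties.
\begin{enumerate}
\item $\dim U\le s\binom Cw$.
\item There are at least $s\binom Lw\lfloor E/L\rfloor^w$ pairwise disjoint groups of $w$ bit positions such that the generators of each group sum to an element of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Affine forms:} Let $s$ be least with $2^s>2wL(2E)^w$, and put $\kk=\F_{2^s}$. Fix an additive subgroup $G\subseteq\kk$ with $E/L\le|G|<2E/L$. We choose polynomials $u_1,\dots,u_L\in\kk[x_1,\dots,x_d]$ of degree at most one such that, for every $i\in[L]$:
\begin{itemize}
\item[(a)] for each $d$-set $I\subseteq[L]\setminus\{i\}$, the linear parts of the forms $u_i+u_j$, $j\in I$, are linearly independent;
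\item[(b)] for each $(d+1)$-set $I\subseteq[L]\setminus\{i\}$ and each $\gamma\in G^I$, the forms $u_i+u_j+\gamma_j$, $j\in I$, are linearly independent.
\end{itemize}
Each condition says that a determinant is nonzero. As a polynomial in the coefficients of $u_1,\dots,u_L$, this determinant has degree at most $w$. It is not the zero polynomial, because the $u_j$ with $j\in I$ can be varied freely. There are at most $2L^{w+1}|G|^w\le2L(2E)^w$ conditions. The product of the determinants therefore has degree less than $|\kk|$, so it is nonzero at some choice of coefficients in $\kk$.

{\it Interpolation polynomials:} For $i\in[L]$, a $d$-set $I\subseteq[L]\setminus\{i\}$ and $\gamma\in G^I$, put
\[
D_i=\prod_{j\ne i}\ \prod_{g\in G}(u_i+u_j+g),\qquad
Q_{i,I,\gamma}=\frac{D_i}{\prod_{j\in I}(u_i+u_j+\gamma_j)} .
\]
These are nonzero polynomials of degree less than $2E$. We claim that, for fixed $i$, the $Q_{i,I,\gamma}$ are linearly independent over $\kk$.

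By~(a), the $d$ factors removed from $D_i$ to form $Q_{i,I,\gamma}$ have a unique common zero $P\in\kk^d$. No other factor $u_i+u_j+g$ of $D_i$ vanishes at $P$. Indeed, if $j\in I$, it differs from a removed factor by a nonzero constant. If $j\notin I$, then by~(b) it and the removed factors span all polynomials of degree at most one, including the constant $1$. So $Q_{i,I,\gamma}(P)\ne0$. Every other $Q_{i,I',\gamma'}$ retains one of the $d$ removed factors, and so vanishes at $P$. This proves the claim.

{\it Field and basis:} Let $\Fbm=\kk(\theta)$ have degree $L(2E)^d$ over $\kk$. Define a $\kk$-algebra homomorphism $\varphi:\kk[x_1,\dots,x_d,y]\to\Fbm$ by
\[
\varphi(x_k)=\theta^{(2E)^{k-1}},\qquad\varphi(y)=\theta^{(2E)^d}.
\]
Monomials of degree less than $2E$ in each $x_k$, and less than $L$ in $y$, go to distinct powers of $\theta$ with exponent below $L(2E)^d$. So $\varphi$ is injective on their span. Hence the elements
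\[
b_{i,I,\gamma}=\varphi\big(y^{i-1}Q_{i,I,\gamma}\big),
\]
taken over all $i$, $I$ and $\gamma$, are linearly independent over $\kk$. Extend them to a $\kk$-basis of $\Fbm$. Let $\calA$ consist of the products of this basis with a fixed $\F_2$-basis $\kappa_1,\dots,\kappa_s$ of $\kk$.

{\it Matrix:} Divide the edges into $L$ classes, each of size $\lfloor E/L\rfloor$ or $\lceil E/L\rceil$. Within each class, give the edges distinct labels $\beta_e\in G$. For $e$ in class $i$, put
\[
\alpha_e=\varphi(u_i+\beta_e),\qquad v_e=\varphi\big(y^{i-1}D_i\big)^{-1}.
\]
The forms $u_i+\beta_e$ are distinct, since by~(a) different classes have different linear parts. The injectivity above shows that the $\alpha_e$ are distinct and that $\varphi(y^{i-1}D_i)\ne0$. We have therefore defined a Reed--Solomon system.

{\it Alignment:} Call a set $S$ of $w$ edges a \emph{transversal} if its edges lie in distinct classes. Let $e\in S$ lie in class $i$. Let $I$ be the set of classes of the other edges of $S$, and put $\gamma_j=\beta_e+\beta_{e'}$, where $e'$ is the edge of $S$ in class $j$. Then $\gamma\in G^I$, because $G$ is a group. Write $b_{e,S}=b_{i,I,\gamma}$. By the definitions, in characteristic two,
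\[
b_{e,S}\,v_e=\prod_{e'\in S\setminus\{e\}}(\alpha_e-\alpha_{e'})^{-1}.
\]
So coordinate $j$ of $\sum_{e\in S}b_{e,S}t_e$, for $0\le j<C$, is the divided difference
\begin{equation}\label{eq:divided}
\sum_{e\in S}\frac{\alpha_e^{\,j}}{\prod_{e'\in S\setminus\{e\}}(\alpha_e-\alpha_{e'})}=h_{j-d}\big((\alpha_e)_{e\in S}\big).
\end{equation}
Here $h_k$ is the complete homogeneous symmetric polynomial of degree $k$, and $h_k=0$ for $k<0$. Identity~\eqref{eq:divided} holds over every field. It follows by expanding the partial fraction decomposition of $\prod_{e\in S}(X-\alpha_e)^{-1}$ in powers of $1/X$.

Let $U_j$ be the image under $\varphi$ of the polynomials in $x_1,\dots,x_d$ of total degree at most $j-d$, with $U_j=\{0\}$ for $j<d$. Each $\alpha_e$ is the image of a polynomial of degree at most one, so~\eqref{eq:divided} lies in $U_j$. The $\kk$-space $U=U_0\times\dots\times U_{C-1}$ has dimension at most
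\[
\sum_{j=d}^{C-1}\binom jd=\binom Cw ,
\]
which proves Property~1.

For each transversal $S$ and each $a\in[s]$, form the group of bit positions $\{(e,\kappa_ab_{e,S}):e\in S\}$. Its generators sum to an element of $U$. For fixed $e$, the pair $(I,\gamma)$ determines $S$, so these groups are pairwise disjoint. There are at least $\binom Lw\lfloor E/L\rfloor^w$ transversals, which proves Property~2.
\end{proof}

\begin{lemma}\label{lem:deficit}
Let $w$ be even and $0<p<1/2$. Suppose that a system has $M$ pairwise disjoint groups of $w$ bit positions, and that the generators of each group sum into an $\F_2$-subspace $U$. Then
\[
V(p)\le KH(p)-\frac1{Cm}\left(\frac{z(p)^w}{2(w+1)}\,M-\dim U\right).
\]
\end{lemma}
\begin{proof}
From each pair of complementary words in $\F_2^w$, choose one of least weight and call it \emph{reduced}. Exactly half of the words of weight $w/2$ are not reduced. So a Bernoulli$(p)$ word fails to be reduced with probability
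\[
\pi\ge\frac12\binom w{w/2}\big(p(1-p)\big)^{w/2}\ge\frac{z(p)^w}{2(w+1)} .
\]
Call a noise matrix reduced if it is reduced on every group in every column. Complementing a group in a column does not change $\TranE Z$ modulo $U^n$. So every element of $\calB_n(pEmn)$ is congruent modulo $U^n$ to $\TranE Z$ for some reduced $Z$ of weight at most $pEmn$.

Under independent Bernoulli$(p)$ bits, each such $Z$ has probability at least $2^{-EmnH(p)}$. All reduced matrices together have probability $(1-\pi)^{Mn}\le2^{-\pi Mn}$. Therefore
\[
|\calB_n(pEmn)|\le|U|^n\,2^{EmnH(p)-\pi Mn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}, Part 2]
Since $z(p)>\rho$, we can fix an even $w$ with
\[
\delta=\frac{z(p)^w}{4(w+1)}-\rho^w>0 .
\]
Take the systems of Lemma~\ref{lem:groups}. They have $m=O_w(E^{w-1}\log E)$. As $L=w^2$, we have $\prod_{i<w}(1-i/L)\ge1/2$, and so $\binom Lw\ge L^w/(2\,w!)$. The number of groups and the dimension of $U$ therefore satisfy
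\[
M\ge\Big(\frac12-o(1)\Big)\frac{sE^w}{w!},\qquad
\dim U\le\big(\rho^w+o(1)\big)\frac{sE^w}{w!}.
\]
Also $Cm\le sw^22^{w-1}E^w$. Lemma~\ref{lem:deficit} gives
\[
\limsup V(p)\le\frac{H(p)}\rho-\frac{\delta}{w^2\,2^{w-1}\,w!}.\qedhere
\]
\end{proof}

\subsection{Binary Images of MDS Codes}\label{sec:images}
\begin{proof}[Proof of Corollary~\ref{cor:bsc}]
A linear MDS code of length $E$ and redundancy $C$ has an MDS parity-check matrix $\TranE$, and its binary image is $\calN$.

For Part~1, fix an erasure probability $\lambda<\rho$. By Lemma~\ref{lem:erasure}, erasure decoding fails with probability at most
\[
\Ex_{S\sim\lambda}\,\nu(S)\le mE\Pr(W>C)\le mE\,2^{-\Omega(E)} .
\]
This tends to zero because $\log m=o(E)$. Now apply Lemma~\ref{lem:bha}.

For Part~2, take the systems of Part~2 of Theorem~\ref{thm:range}. By Lemma~\ref{lem:entropy},
\[
\Ent(\xi\mid\TranE\xi)\ge Cm\big(KH(p)-V(p)\big)=\Omega(Em).
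\]
The left side equals the conditional entropy of a uniformly random codeword given the channel output. By Fano's inequality, the block error probability is bounded away from zero.
\end{proof}

\section{Conclusion}
In large networks, the MDS assumption guarantees the volume exponent $\frac ECH(p)$ exactly when $2\sqrt{p(1-p)}\le C/E$. Beyond this range, designed Reed--Solomon matrices over large fields align bit-flips. For one sink, the largest noise level at which some MDS system supports positive rate lies between $C/(15E)$ and $C/(4E)$. Any converse that matches the order of the GV-type threshold must therefore use more than the MDS assumption.

Two questions remain open. Our threshold is exact for the volume, but not for the rate. For large $C$ the Hamming-type rate bound holds up to about $p=K^{-2}/4$, while our codes violate it from $p=K^{-4/3}$ on. We also do not know whether comparable alignment is possible when the field size is polynomial in $E$.

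\end{document}
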